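# Pooled or Grouped by Environment? Distribution-Free Learning of Nonlinear Invariant Predictors in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ahuja et al. compared empirical risk minimization (ERM) with invariant risk minimization (IRM) by counting samples. They found a tie under covariate shift. Under confounding, their guarantee for a degree-$p$ causal mechanism in dimension $n$ needs order $n^p$ environments and comes with no efficient algorithm. We show that both conclusions change when the environments are generic and computation is counted.

Let the label depend on $c$ unknown linear features through an unknown polynomial or bounded Lipschitz function. For each environment, an adversary chooses a subgaussian input distribution, hidden confounding and an anti-causal mechanism. Each environment then receives a small random perturbation of its offset, its gain and its anti-causal strength. We give an algorithm that recovers the invariant predictor, uniformly over all test distributions with bounded moments, from $O(n\log n)$ samples in $O(n^3\log n)$ operations. The number of environments can be independent of $n$. Alternatively, four samples per environment suffice.

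In the same model, even under pure covariate shift, learning from the pooled distribution has statistical query complexity $n^{\Omega(c)}$ and is as hard as sparse parity with noise. The same barrier applies to grouped data if either the offset or the gain is left unperturbed.

## 1 Introduction

Suppose a clinical outcome is determined by a few combinations of many measurements, and records come from several hospitals. The patient populations differ in their means and spreads. Some measurements share hidden causes with the outcome, and others are its consequences. ERM merges the records and fits one model. IRM [2] keeps them grouped and looks for a relationship that holds in every hospital. Its appeal is clear, yet ERM is hard to beat on standard benchmarks [3]. What is gained by keeping the groups?

Ahuja, Wang, Dhurandhar, Shanmugam and Varshney [1] gave a statistical answer. Under covariate shift, their bounds for the two methods essentially agree. With confounders or anti-causal variables, ERM is biased, while IRM recovers a polynomial mechanism of degree $p$ from order $n^p$ environments. Their supplement asks for a finer criterion in the covariate shift case. It also suggests that disagreement between models fitted to different environments could signal an advantage for IRM.

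We turn that suggestion into an algorithm. The invariant predictor is $m(x)=g(V^{\mathsf T}x)$, where $g$ and $V\in\mathbb R^{n\times c}$ are unknown. In place of a general position assumption we use smoothed analysis: the environments are arbitrary, apart from tail and conditioning bounds, and are then slightly perturbed at random. Our results have two parts, summarized in Table 1.

**1) Confounders and anti-causal variables.** The predictor $m$ can be recovered with nearly linear sample size and nearly cubic running time (Proposition 3). Neither exponent depends on $g$, on $c$ or on the input distributions. The reason is structural (Proposition 1). Within one environment, the covariance between the input and the label need not point toward any causal feature. Across environments, such covariances approximately span all the relevant features, after one linear correction.

**2) Covariate shift.** The same algorithm applies, whereas learning from the pooled distribution faces an $n^{\Omega(c)}$ barrier (Proposition 4). So there is a winner in this case too, and its advantage is computational. Variation in offset and gain together gives this advantage for every input distribution in our model. Neither kind of variation does so alone.

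**Table 1.** Dependence on the dimension $n$, with all other parameters fixed. The IRM result of [1] assumes an eigenvalue condition on the environments. Ours assumes a random perturbation.

| Setting | Method | Environments | Guarantee |
|---|---|---|---|
| Covariate shift | Pooled learner | Unlimited | $n^{\Omega(c)}$ statistical query complexity |
| Confounded or anti-causal | ERM [1] | Any | Generically biased |
| Confounded or anti-causal, polynomial $g$ | IRM [1] | $O(n^p)$ | Recovery, no running time bound |
| All of the above, polynomial or bounded Lipschitz $g$ | This work | $O(1)$ | $O(n\log n)$ samples, $O(n^3\log n)$ time |

## 2 Related Works

**Guarantees for invariant learning.** The linear theory of IRM requires a number of environments that grows with the dimension [2, 4], and its practical form can select the wrong predictor [5]. Logarithmically many [6] or constantly many [7] environments suffice for other algorithms in Gaussian models with linear predictors. The analysis in [6] also uses smoothed environments. Gu et al. [8] obtain nonparametric rates when the causal features are observed coordinates, without a running time guarantee. Finding an invariant predictor is NP-hard in the worst case, even for linear models [9]. We know of no earlier efficient algorithm for a general nonlinear mechanism with unknown linear mixing, hidden confounding and unrestricted subgaussian inputs.

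Using changes of mean or variance to remove confounding is an established idea [10, 11]. Our second step is a form of nonparametric instrumental regression [12]. Extrapolating a scale parameter to zero is reminiscent of SIMEX [13], although we extrapolate only in the proofs.

**Learning functions of few linear features.** Least squares and sliced inverse regression find index directions under a linearity condition on the inputs, and can miss directions even then [14, 15]. We borrow the slicing of the label but need no such condition. Under Gaussian inputs, fixed-exponent algorithms are known for polynomial links [16], and for general links when queries are allowed [17]. We follow [17] in reducing the dimension before fitting. Our split-sample estimator of a subspace is adapted from meta-learning for mixed linear regression [18].

**Computational benefits of distribution shift.** Random perturbations of product distributions make decision trees and DNF formulas learnable [19]. Correlated samples give related benefits on the hypercube [20, 21]. The closest work is that of Cornacchia, Mikulincer and Mossel [22]. They show that one random shift makes Gaussian single-index models and Boolean juntas easy, and they leave general multi-index models open. Using several environments, we treat general multi-index models with arbitrary dependence among the inputs. Proposition 4 shows that shifts alone cannot give such a result.

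## 3 Computational Complexity of Invariant Learning

### 3.1 Model

Fix $L\ge1$ and $\tau\in(0,1/2]$. Let $\gamma=\mathcal N(0,\tau^2I)$, in the dimension given by the context, and let $\|\cdot\|_\gamma$ be its $L^2$ norm. We write $|\cdot|$ for the Euclidean norm. A random vector $Z$ is *$L$-subgaussian* if $\mathbb E\exp((u^{\mathsf T}Z)^2/L^2)\le2$ for every unit vector $u$.

**Assumption 1. Few causal features.** We have $m(x)=g(V^{\mathsf T}x)$, where $V\in\mathbb R^{n\times c}$ has orthonormal columns, and one of the following holds.

- **(P)** $m$ is a polynomial of degree at most $p$, where $p\ge1$, and $\|m\|_\gamma\le L$.
- **(Lip)** $m$ is $L$-Lipschitz and $|m|\le L$. In this case we set $p=1$.

Let $\mathcal F$ be the class of all such functions, over all $V$, in whichever case applies.

**Assumption 2. Perturbed environments.** The environments are independent. Environment $e$ draws an offset $\mu_e\sim\gamma$, a gain $s_e$ and a strength $t_e$. These are independent, and $s_e,t_e$ are uniform on $[1-\tau,1+\tau]$. Given this perturbation, the environment produces $K$ independent samples from

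$$U\leftarrow\mu_e+s_eG,\qquad Y\leftarrow m(U)+\varepsilon,\qquad X\leftarrow U+t_e\big(\Psi_e(Y)+N\big).\tag{1}$$

We write $\mathbb E^e$ and $\mathsf{Cov}^e$ for moments conditional on the perturbation, and require the following.

(a) The law of $G$, the function $h_e(G)=\mathbb E^e[\varepsilon\mid G]$ and the map $\Psi_e:\mathbb R\to\mathbb R^n$ may depend on $e$, but not on the perturbation. The joint law of $(G,\varepsilon,N)$ depends on the perturbation only through $(V^{\mathsf T}\mu_e,s_e)$.

(b) $\mathbb E^e\varepsilon=0$, $\mathbb E^e[N\mid G,Y]=0$, $V^{\mathsf T}N=0$ and $V^{\mathsf T}\Psi_e\equiv0$.

(c) Given the perturbation, $G$, $\varepsilon$ and $N$ are $L$-subgaussian. The map $\Psi_e$ is $L$-Lipschitz with $|\Psi_e(0)|\le L$. With probability at least $1/2$ over the perturbation, $\mathsf{Cov}^e(X)\succeq L^{-2}I$.

By (b), $m(X)=m(U)$. The function $h_e$ describes hidden confounding, which may also affect the causal features. The map $\Psi_e$ describes anti-causal variables. Covariate shift is the case $h_e=0$, $\Psi_e=0$, $N=0$. The dependence allowed in (a) accommodates binary labels.

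Take $G=X^e$ and $\Psi_e=N=0$. Then every instance of the polynomial model of [1] with nondegenerate covariances is an unperturbed instance of (1), for a suitable $L$. No diversity is required before the perturbation, and the unperturbed environments may even coincide.

The learner sees samples $(X,Y,e)$ from $E$ environments. It knows $c,p,L,\tau$ and which case of Assumption 1 holds. It does not observe the perturbations.

### 3.2 Two-Step IRM

Discarding data if necessary, assume that $E$ is even and that $4$ divides $K$. Split the environments into halves $\mathcal E_1$ and $\mathcal E_2$.

**Step 1. Find a representation.** The parameters are an integer $r$, a threshold $\theta\in(0,1)$ and a truncation level $\varrho\ge1$. Let $[y]$ be the point of the grid $\{i/r:|i|\le r^2\}$ nearest to $y$. Let $T_0(y)=y$, and let $T_1,\dots,T_J$ be the indicators of the $J=2r^2+1$ values of $[y]$. Define

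$$v^e_j=\mathsf{Cov}^e\big(X,T_j(Y)\big),\qquad M_j=\operatorname*{avg}_{e\in\mathcal E_1}\mathbb E\big[v_j^e(v_j^e)^{\mathsf T}\big],\qquad \Sigma=\operatorname*{avg}_{e\in\mathcal E_1}\mathbb E\big[\mathsf{Cov}^e(X)\big].$$

To estimate these, divide each environment into disjoint pairs $(X,Y),(X',Y')$. For each pair put

$$d=(X-X')/\sqrt2,\qquad y_j=\big(T_j(Y)-T_j(Y')\big)/\sqrt2 .$$

- Let $\hat\Sigma$ be the average of $dd^{\mathsf T}$ over all pairs in $\mathcal E_1$.
- Let $\hat v_j^e$ and $\tilde v_j^e$ be the averages of $y_jd$ over the first and second halves of the pairs in environment $e$.
- Let $\hat M_j$ be the average over $e\in\mathcal E_1$ of the symmetric part of $\hat v^e_j(\tilde v^e_j)^{\mathsf T}$. Replace a term by zero if $|\hat v_j^e||\tilde v_j^e|>\varrho(1+n/K)$.

Let $B$ be the span of all eigenvectors of $\hat M_0,\dots,\hat M_J$ with eigenvalue above $2\theta$. The representation is the orthogonal projection $P_W$ onto

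$$W=\hat\Sigma^{-1}B.$$

**Step 2. Enforce invariance.** Let $R^e$ be the squared-error risk in environment $e$, and define

$$\Pi(f)=\operatorname*{avg}_{e\in\mathcal E_2}\mathbb E\Big[\big(\mathbb E^e[Y-f(X)]\big)^2\Big]=\frac14\operatorname*{avg}_{e\in\mathcal E_2}\mathbb E\Big[\big(\partial_bR^e(f+b)|_{b=0}\big)^2\Big].$$

This is the IRM gradient penalty with an intercept in place of a scalar multiplier. Following the pairing device of [1], we estimate it from one pair per environment:

$$\hat\Pi(f)=\operatorname*{avg}_{e\in\mathcal E_2}\big(Y-f(X)\big)\big(Y'-f(X')\big).$$

In case (Lip), output a minimizer $\hat f$ of $\hat\Pi$ over a finite net of those functions in $\mathcal F$ that depend only on $P_Wx$.

In case (P), minimize $\hat\Pi$ over all polynomials in $P_Wx$ of degree at most $p$. This is a linear system, with solution $\tilde f$. Output the conditional expectation $\hat f$ of $\tilde f$, under $\gamma$, given the projection onto the top $c$ eigenvectors of $\mathbb E_\gamma[\nabla\tilde f\,\nabla\tilde f^{\mathsf T}]$.

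### 3.3 OOD Performance: Pooled vs. Grouped Data

#### 3.3.1 Confounders and anti-causal variables

Assumptions 1 and 2 are in force in this subsection. In case (P), we call a quantity *polynomially bounded* if, for each fixed $p$, it is at most a polynomial in $c$, $L$, $1/\tau$ and the reciprocals of the accuracy and confidence parameters involved.

For a polynomial $\omega$ on $\mathbb R^c$, define the averaged gradient

$$w_\omega=\mathbb E_{x\sim\gamma}\big[\omega(V^{\mathsf T}x)\nabla m(x)\big].$$

These vectors span the directions on which $m$ depends.

**Proposition 1.** For every $k$ and $\eta>0$ there are $r$ and $\Lambda$, depending only on $c,p,L,\tau,k,\eta$, with the following property. For every $\omega$ of degree at most $k$ with $\|\omega\|_\gamma\le1$, and every unit vector $u$,

$$|u^{\mathsf T}\Sigma w_\omega|\le\eta+\Lambda\max_j\sqrt{u^{\mathsf T}M_ju}.$$

In case (P), $r$ and $\Lambda$ are polynomially bounded.

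**Proof Sketch.** If the gain were close to zero, $m$ would be nearly linear across an environment, and covariances would reveal its gradient for any input distribution. The actual gains are close to one. However, averaging over the offset makes the causal part of the covariance analytic in the gain. A signed average over the available gains can therefore imitate differentiation at zero. This also removes the confounding, and variation in $t_e$ isolates the anti-causal part. The signed weights depend on $V$, but the algorithm needs only the span of the covariances.

**Proposition 2.** In case (P), every polynomial $f$ on $\mathbb R^n$ of degree at most $p$ satisfies $\|f-m\|_\gamma\le\Lambda'\sqrt{\Pi(f)}$, with $\Lambda'$ polynomially bounded. In case (Lip), for every $\eta>0$ there is $\Lambda'=\Lambda'(c,L,\tau,\eta)$ such that every $f\in\mathcal F$ satisfies

$$\|f-m\|_\gamma\le\eta+\Lambda'\sqrt{\Pi(f)}.$$

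Let $\mathcal Q(L)$ be the set of all distributions on $\mathbb R^n$ with $\mathbb E|u^{\mathsf T}X|^{2p}\le L^{2p}$ for every unit vector $u$. We count arithmetic operations and charge $O(n^3)$ for an $n\times n$ eigendecomposition.

**Proposition 3 (main result).** For every $\epsilon,\delta\in(0,1)$ there is $C_*=C_*(c,p,L,\tau,\epsilon,\delta)$, and a choice of algorithm parameters depending on the same quantities, such that the following holds. If

$$K\ge4,\qquad E\ge C_*,\qquad EK\ge C_*\,n\log(2n),$$

then with probability at least $1-\delta$, two-step IRM uses at most $C_*EKn^2$ operations and returns $\hat f$ with

$$\sup_{Q\in\mathcal Q(L)}\mathbb E_{X\sim Q}\big(\hat f(X)-m(X)\big)^2\le\epsilon.$$

In case (P), $C_*$ is polynomially bounded.

**Proof Sketch.** The traces of the $M_j$ are bounded independently of $n$, and hence so is $\dim W$. By Proposition 1, some function of $P_Wx$ approximates $m$. Step 2 is then a problem of bounded dimension, and Proposition 2 shows that it selects the right function. Complete proofs of all the propositions appear in the supplement.

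**Implications of Proposition 3.**

**1. Environments and samples.** One may use $O(1)$ environments with $O(n\log n)$ samples each, or $O(n\log n)$ environments with four samples each. The total is optimal up to the logarithm, since noisy linear regression already needs $\Omega(n)$ samples.

**2. Out-of-distribution (OOD) risk.** The guarantee involves no density ratio between training and test inputs. Consider all test environments with inputs in $\mathcal Q(L)$, $\mathbb E[Y\mid V^{\mathsf T}X]=m(X)$ and $\mathsf{Var}(Y\mid V^{\mathsf T}X)=\sigma^2$. The min-max risk over this family is $\sigma^2$ [1, Proposition 1]. By the triangle inequality, the worst-case risk of $\hat f$ is at most $(\sigma+\sqrt\epsilon)^2$.

#### 3.3.2 Covariate shift

Let the coordinates of $G$ be independent, each the sum of a uniform variable on $[-\pi,\pi]$ and an independent standard Gaussian. Set $\Psi_e=N=0$. For $S\subseteq[n]$ with $|S|=c$, let $Y\in\{-1,1\}$ satisfy

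$$\mathbb E^e[Y\mid X]=m_S(X)=\tfrac12\prod_{i\in S}\sin X_i.\tag{2}$$

These are covariate shift instances with full support in every environment. They satisfy Assumptions 1 (Lip) and 2 with $L=6$. Let $Q_0\in\mathcal Q(6)$ be uniform on $[-\pi,\pi]^n$. Say that a learner *succeeds* if $\mathbb E_{Q_0}(\hat f-m_S)^2\le2^{-c-4}$.

We consider three restricted kinds of access:

1. the pooled distribution, which is the law of one sample from a freshly perturbed environment;
2. any environments with $s_e=1$ and arbitrary offsets;
3. any environments with $\mu_e=0$ and arbitrary gains.

In the last two, the environments may be random or chosen by the learner. A *statistical query* of tolerance $\alpha$ returns the expectation of a chosen function $\phi(X,Y)\in[-1,1]$, under an accessible distribution, to within $\alpha$.

**Proposition 4.** Under each of the three kinds of access, the following hold.

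(a) For uniformly random $S$, a learner making $q$ statistical queries of tolerance $\alpha$ succeeds with probability at most $(1+q/\alpha^2)/\binom nc$, against a suitable oracle.

(b) Suppose a learner that draws samples succeeds with probability at least $3/4$ for every $S$. Suppose also that running it and evaluating its output take time at most $T$. Then $c$-sparse parities with noise rate $1/4$ can be distinguished from random labels in expected time $O_c(nT)$.

**Implications of Proposition 4.** The best known algorithms for sparse parity with noise take time $n^{\Theta(c)}$ [23]. It is a standard conjecture that no exponent independent of $c$ is possible. Under this conjecture, no implementation of ERM, and no other learner, matches Proposition 3 using independent samples from the pooled distribution. Part (a) is unconditional and covers methods that use bounded, approximate gradients of the pooled risk. The tie found in [1] is consistent with this, since the class (2) has only $\binom nc$ members and is statistically easy.

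**An illustration of Propositions 1 and 4.** Let $\chi(s)=e^{-s^2/2}\sin(\pi s)/(\pi s)$. In model (2), the vector $v_0^e$ is supported on $S$, and its entry at $i\in S$ is

$$-\tfrac12\,s_e\,\chi'(s_e)\,\chi(s_e)^{c-1}\cos\mu_{e,i}\prod_{l\in S\setminus\{i\}}\sin\mu_{e,l}.$$

For $c\ge2$, this vanishes if $s_e=1$, if $\mu_e=0$, or after averaging over environments. Its mean square is positive and independent of $n$, which is what Step 1 detects.

## 4 Conclusion

Under a small random perturbation of each environment, a nonlinear invariant predictor on a few hidden linear features is learnable with nearly linear sample size and nearly cubic time. This holds for general subgaussian inputs, with confounders and anti-causal variables. Under covariate shift, grouped data overcome a computational barrier that applies to the pooled distribution.

The result has limits. The perturbation is a substantive assumption, because one gain multiplies all of $G$ and leaves the confounding term unchanged. In case (Lip), we give no explicit bound on $C_*$. The algorithm differs from gradient descent on the usual IRM objective. The pooled lower bound does not cover learners that reconstruct the groups from a shuffled, grouped dataset. We do not treat nonlinear mixing of the causal features.

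## 5 Supplement: Proofs for the Propositions

### 5.1 Preliminaries

The letter $C$ denotes quantities that depend only on $c,p,L,\tau$. In case (P), they are polynomially bounded. We drop the index $e$ when the environment is fixed, and write $\mu_1=V^{\mathsf T}\mu$.

**Moments.** Expanding in Hermite polynomials shows that a polynomial $f$ of degree at most $p$ in at most $2c$ variables satisfies

$$|f(z)|\le C\|f\|_\gamma(1+|z|)^p.\tag{3}$$

Hence, in both cases of Assumption 1, for unit $u$ and $q\le8p$,

$$\big(\mathbb E^e|Y|^q\big)^{1/q}+\big(\mathbb E^e|u^{\mathsf T}(X-\mu)|^q\big)^{1/q}\le C(1+|\mu_1|)^p.\tag{4}$$

The corresponding unconditional moments of $Y$ and $u^{\mathsf T}X$ are therefore at most $C$. Since $|v_j^e|=\sup_{|u|=1}\mathsf{Cov}^e(u^{\mathsf T}X,T_j(Y))$, we also obtain

$$\operatorname{tr}M_j\le C.\tag{5}$$

If $Z\in\mathbb R^a$ is $L$-subgaussian, convexity gives $\mathbb E\exp(|Z|^2/(aL^2))\le2$.

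**Gaussian inequalities.** Let $f_{\le k}$ be the Hermite truncation of $f$ under $\gamma$. Let $f_W$ be the conditional expectation of $f$ given $P_Wx$ under $\gamma$. The Gaussian Poincaré inequality and the Hermite expansion give

$$\|f-f_W\|_\gamma\le\tau\|P_{W^\perp}\nabla f\|_\gamma,\qquad \|f-f_{\le k}\|_\gamma\le\frac{\tau\|\nabla f\|_\gamma}{\sqrt k}.\tag{6}$$

If $f$ has degree at most $p$, then $\tau\|\nabla f\|_\gamma\le\sqrt p\,\|f\|_\gamma$. Also,

$$m_W(x)=\mathbb E_{\mu\sim\gamma}\,g(V^{\mathsf T}P_Wx+V^{\mathsf T}P_{W^\perp}\mu),$$

so $m_W\in\mathcal F$.

**Matrix concentration [24].** Let $A_i$ be independent symmetric $n\times n$ matrices.

- (Bernstein) If $\mathbb EA_i=0$, $\|A_i\|\le\kappa$ and $\|\sum\mathbb EA_i^2\|\le\nu$, then $\mathbb P(\|\sum A_i\|\ge x)\le2n\exp\big(-x^2/(2\nu+2\kappa x/3)\big)$.
- (Chernoff) If $0\preceq A_i\preceq\kappa I$ and $\sum\mathbb EA_i\succeq\nu I$, then $\mathbb P(\lambda_{\min}(\sum A_i)\le\nu/2)\le ne^{-\nu/(8\kappa)}$.

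### 5.2 Extrapolation to zero gain

Let $s$ be uniform on $[1-\tau,1+\tau]$. Let $\ell_0,\ell_1$ be the polynomials of degree at most $p$ determined by

$$\mathbb E[\ell_j(s)s^i]=\mathbf 1\{i=j\},\qquad0\le i\le p.\tag{7}$$

Their $L^2$ norms are $O_p(\tau^{-p})$, as one sees by rescaling the interval. They recover exactly the value and derivative at zero of any polynomial of degree at most $p$. The next lemma replaces them in case (Lip).

**Lemma 1.** Given integers $a,k$ and numbers $\beta,\eta>0$, there are real polynomials $\lambda_0,\lambda_1$, depending only on these and $\tau$, with the following property. Let $\psi:\mathbb R^a\to[-1,1]$ be measurable, let $\omega$ have degree at most $k$ with $\|\omega\|_\gamma\le1$, and set

$$F(z)=\mathbb E_{\mu\sim\gamma}[\omega(\mu)\psi(\mu+z)].$$

Then for all $z\in\mathbb R^a$,

$$\big|\mathbb E_s[\lambda_0(s)F(sz)]-F(0)\big|\le\eta e^{\beta|z|^2},\qquad\big|\mathbb E_s[\lambda_1(s)F(sz)]-\nabla F(0)^{\mathsf T}z\big|\le\eta e^{\beta|z|^2}.$$

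In particular, $|\mathbb E\lambda_1(s)|\le\eta$.

*Proof.* Let $\varphi$ be the density of $\gamma$. The formula $F(z)=\int\omega(x-z)\varphi(x-z)\psi(x)\,dx$ extends $F$ to an entire function on $\mathbb C^a$. For real $x,y$,

$$|F(x+iy)|\le e^{|y|^2/(2\tau^2)}\,\mathbb E_{\mu\sim\gamma}|\omega(\mu-iy)|\le C_0e^{|y|^2/\tau^2},$$

where $C_0=C_0(a,k,\tau)$. Let $\Gamma$ be the boundary of the rectangle

$$-1\le\operatorname{Re}\zeta\le2,\qquad|\operatorname{Im}\zeta|\le\tau\sqrt\beta.$$

On $\Gamma$ we have $|F(\zeta z)|\le C_0e^{\beta|z|^2}$.

Let $\mathcal K$ be the space of functions $\zeta\mapsto\mathbb E_s[\lambda(s)/(\zeta-s)]$ on $\Gamma$, where $\lambda$ ranges over complex polynomials. We claim that $\zeta^{-1}$ and $\zeta^{-2}$ lie in its uniform closure.

Suppose a complex measure $\nu$ on $\Gamma$ annihilates $\mathcal K$. The function $H(s)=\int(\zeta-s)^{-1}\nu(d\zeta)$ is holomorphic inside $\Gamma$ and is orthogonal to every polynomial on $[1-\tau,1+\tau]$. It therefore vanishes on that interval, and hence throughout the interior of $\Gamma$. The identities $H(0)=H'(0)=0$ say that $\nu$ annihilates $\zeta^{-1}$ and $\zeta^{-2}$. The Hahn–Banach and Riesz theorems prove the claim.

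For $j=0,1$, choose $\lambda_j$ whose element of $\mathcal K$ is uniformly within $2\pi\eta/(C_0\operatorname{length}\Gamma)$ of $\zeta^{-j-1}$. Cauchy's formula for $\zeta\mapsto F(\zeta z)$ gives both inequalities. Since $F$ is real on $\mathbb R^a$, we may take the real parts of the coefficients of $\lambda_j$. The last statement is the case $\psi=\omega=1$, $z=0$. ∎

### 5.3 Proof of Proposition 1

Fix an environment. Write $w=w_\omega$, $\xi=w^{\mathsf T}G$ and $\Sigma_G=\mathsf{Cov}(G)$. Note that $|w|\le\|\nabla m\|_\gamma\le C$.

Since $w$ lies in the range of $V$, we have $w^{\mathsf T}X=w^{\mathsf T}\mu+s\xi$. Using $\mathbb E^e[N\mid G,Y]=0$,

$$v_j=s\,\mathsf{Cov}^e\big(G,T_j(Y)\big)+t\,\mathsf{Cov}^e\big(\Psi(Y),T_j(Y)\big),\tag{8}$$

$$\mathbb E[\mathsf{Cov}^e(X)]\,w=\mathbb E[s^2]\,\Sigma_Gw+\mathbb E\big[s\,\mathsf{Cov}^e(\Psi(Y),\xi)\big].\tag{9}$$

The covariances on the right depend on the perturbation only through $(\mu_1,s)$. We also used $\mathbb Et=1$ in (9). We approximate each term of (9) by a weighted average of the $v_j$.

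**The first term.** Put $Z=V^{\mathsf T}G$ and $F(z)=\mathbb E[\omega(\mu_1)g(\mu_1+z)]$. Then $\nabla F(0)^{\mathsf T}Z=\xi$. In case (P), take $\lambda_1=\ell_1$. In case (Lip), take $\lambda_1$ from Lemma 1 with $\beta=1/(2cL^2)$ and accuracy $\eta'$. Define

$$\Lambda_0=\omega(\mu_1)\,s^{-1}\lambda_1(s)\,\ell_0(t).$$

By (7), the factor $\ell_0(t)$ removes the second term of (8). Moreover,

$$\mathsf{Cov}^e(G,Y)=\mathsf{Cov}\big(G,g(\mu_1+sZ)\big)+\mathsf{Cov}\big(G,h(G)\big),$$

where the covariances are over $G$, whose law is independent of the perturbation. Fubini's theorem gives

$$\mathbb E[\Lambda_0v_0]=\mathsf{Cov}\big(G,\mathbb E_s[\lambda_1(s)F(sZ)]\big)+\mathbb E[\omega]\,\mathbb E[\lambda_1]\,\mathsf{Cov}\big(G,h(G)\big).$$

In case (P), this equals $\Sigma_Gw$. In case (Lip), apply Lemma 1 to $g/L$. It shows that $\mathbb E_s[\lambda_1(s)F(sZ)]-\xi$ has $L^2$ norm at most $\sqrt2L\eta'$, and that $|\mathbb E\lambda_1|\le\eta'$. Every scalar variable $H$ satisfies $|\mathsf{Cov}(G,H)|\le L\|H\|_2$. So in both cases

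$$\big|\mathbb E[\Lambda_0v_0]-\Sigma_Gw\big|\le C\eta'.\tag{10}$$

**The second term.** Let $\bar\xi$ be $\xi$ clipped to $[-r,r]$, and write

$$\mathbb E^e\big[\bar\xi\mid[Y]\big]=\sum_{j=1}^Jb_jT_j(Y)=:\xi^\circ.$$

The coefficients satisfy $|b_j|\le r$ and are functions of $(\mu_1,s)$. Set $\Lambda_j=s\,b_j\,\ell_1(t)$ for $j\ge1$. By (7) and (8),

$$\sum_{j\ge1}\mathbb E[\Lambda_jv_j]=\mathbb E\big[s\,\mathsf{Cov}^e(\Psi(Y),\xi^\circ)\big].\tag{11}$$

Since $\bar\xi-\xi^\circ$ has conditional mean zero given $[Y]$,

$$\mathsf{Cov}^e\big(\Psi(Y),\xi-\xi^\circ\big)=\mathsf{Cov}^e\big(\Psi(Y),\xi-\bar\xi\big)+\mathbb E^e\Big[\big(\Psi(Y)-\Psi([Y])\big)(\bar\xi-\xi^\circ)\Big].$$

We have $|\xi-\bar\xi|\le\xi^2/r$ and $|Y-[Y]|\le(1+Y^2)/r$. The Lipschitz bound on $\Psi$, Cauchy–Schwarz and (4) now show that (11) is within $C/r$ of the second term of (9).

**Combining the terms.** Choose $\eta'=\eta/C$ and $r=\lceil C/\eta\rceil$ with $C$ large enough. Equations (9)–(11) and Cauchy–Schwarz give

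$$\big|u^{\mathsf T}\mathbb E[\mathsf{Cov}^e(X)]w\big|\le\eta+2\sum_{j=0}^J\|\Lambda_j\|_2\sqrt{\mathbb E(u^{\mathsf T}v_j^e)^2}.$$

Here $\|\Lambda_0\|_2\le2\|\lambda_1\|_2\|\ell_0\|_2$ and $\|\Lambda_j\|_2\le2r\|\ell_1\|_2$ for $j\ge1$, uniformly in $e$. Average over $e\in\mathcal E_1$ and use the concavity of the square root. ∎

### 5.4 Proof of Proposition 2

Let $\Delta=m-f$. Fix an environment, and put $A=\Psi(Y)+N$. Since $\mathbb E^e\varepsilon=0$, the mean residual is

$$\rho(\mu,s,t):=\mathbb E^e[Y-f(X)]=\mathbb E^e\Delta(\mu+sG+tA).$$

**Case (P).** The law of $(G,A)$ does not depend on $t$, so $\rho$ is a polynomial in $t$ of degree at most $p$. Its value at $t=0$ is $\mathbb E_G\Delta(\mu+sG)$. This is a polynomial in $s$ of degree at most $p$, with value $\Delta(\mu)$ at $s=0$. Therefore

$$\Delta(\mu)=\mathbb E_{s,t}\big[\ell_0(s)\ell_0(t)\rho(\mu,s,t)\big].$$

Cauchy–Schwarz gives $\|\Delta\|_\gamma^2\le\|\ell_0\|_2^4\,\mathbb E\rho^2$. Now average over $e\in\mathcal E_2$.

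**Case (Lip).** The function $\Delta$ is bounded by $2L$ and is $2L$-Lipschitz. It depends only on $x_1=V^{\mathsf T}x$ and on the coordinates $x_2$ in a subspace of dimension at most $c$ orthogonal to the range of $V$.

By (6), we can choose $k$ so that $\|\Delta-\Delta_{\le k}\|_\gamma\le\eta/2$. There are at most $D=\binom{2c+k}{k}$ orthonormal Hermite products $\omega=\omega_1(x_1)\omega_2(x_2)$ of degree at most $k$. Fix one of them.

In this case $A$ is $C$-subgaussian, uniformly over perturbations, and $A_1=0$. Choose $\beta=1/C$ small enough that

$$\mathbb E^ee^{\beta|A_2|^2}\le2,\qquad\mathbb Ee^{\beta(|G_1|^2+|G_2|^2)}\le2.$$

Let $\lambda$ and $\lambda'$ be the polynomial $\lambda_0$ of Lemma 1, in dimension $2c$, with accuracies $\eta'$ and $\eta''$ respectively. They also apply in smaller dimensions.

The pair $(\mu_2,t)$ is independent of $(\mu_1,s,G,A)$. Condition on the latter and apply Lemma 1 in the variable $\mu_2$, with $z=A_2$. This gives

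$$\Big|\mathbb E\big[\omega(\mu)\lambda(s)\lambda'(t)\rho\big]-\mathbb E\big[\omega(\mu)\lambda(s)\Delta(\mu+sG)\big]\Big|\le4L\eta''\|\lambda\|_2.$$

Next, $G$ is independent of $(\mu,s)$. Condition on $G$ and apply Lemma 1 with $z=(G_1,G_2)$:

$$\Big|\mathbb E\big[\omega(\mu)\lambda(s)\Delta(\mu+sG)\big]-\langle\omega,\Delta\rangle_\gamma\Big|\le4L\eta'.$$

Choose $\eta'$, and then $\eta''$, so that each error is at most $\eta/(4\sqrt D)$. Cauchy–Schwarz and averaging over $e$ yield

$$|\langle\omega,\Delta\rangle_\gamma|\le\frac{\eta}{2\sqrt D}+\|\lambda\|_2\|\lambda'\|_2\sqrt{\Pi(f)}.$$

Take the Euclidean norm over $\omega$ and add the Hermite tail. This proves the claim with $\Lambda'=\sqrt D\,\|\lambda\|_2\|\lambda'\|_2$. ∎

### 5.5 Estimating the representation

**Lemma 2.** Fix $r,\theta,\delta$ and a finite list of vectors $w$ of norm at most $C$. There are $\varrho$ and $C_*$, independent of $n$, $E$ and $K$, such that under the sample size conditions of Proposition 3, with probability at least $1-\delta/2$:

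(i) $\|\hat M_j-M_j\|\le\theta$ for all $j$;

(ii) $|(\hat\Sigma-\Sigma)w|\le\theta$ for every listed $w$;

(iii) $\hat\Sigma\succeq I/(32L^2)$.

One may take $C_*$ polynomial in $C$, $r$, $1/\theta$, $1/\delta$ and the length of the list.

*Proof.* Put $\kappa=1+n/K$.

(i) Fix $j$. Given the perturbation, $\hat v$ and $\tilde v$ are independent averages of $K/4$ independent vectors with mean $v$. By (4), each coordinate of $\hat v-v$ has fourth moment at most $C/K^2$. Together with (4) and Minkowski's inequality, this gives, for unit $u$,

$$\mathbb E(u^{\mathsf T}\hat v)^4\le C,\qquad\mathbb E|\hat v|^4\le C\kappa^2.\tag{12}$$

Let $A_e$ be the truncated summand of $\hat M_j$. Without truncation its mean is $\mathbb E[vv^{\mathsf T}]$. Truncation occurs with probability at most $C/\varrho$, by Markov's inequality. By (12) and Cauchy–Schwarz, it changes the mean by at most $C/\sqrt\varrho$ in operator norm. Choose $\varrho=C/\theta^2$ so that this bias is at most $\theta/2$.

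The $A_e$ are independent, and $\|A_e\|_F\le\varrho\kappa$. If $K\ge n$, then

$$\mathbb E\|\hat M_j-\mathbb E\hat M_j\|_F^2\le8\varrho^2/E,$$

and Markov's inequality suffices.

Suppose instead that $K<n$. For unit $u$,

$$|A_eu|^2\le\tfrac12\big(|\hat v|^2(u^{\mathsf T}\tilde v)^2+|\tilde v|^2(u^{\mathsf T}\hat v)^2\big),$$

so (12) gives $\|\mathbb EA_e^2\|\le C\kappa$. By matrix Bernstein, the deviation exceeds $\theta/2$ with probability at most $2n\exp(-EK\theta^2/(C\varrho n))$. Take a union bound over $j$.

(ii) The argument for (12) applies with $w^{\mathsf T}d$ in place of $y_j$. Independence across environments gives $\mathbb E|(\hat\Sigma-\Sigma)w|^2\le C\kappa/E$. Apply Markov's inequality and a union bound.

(iii) Call an environment good if $\mathsf{Cov}^e(X)\succeq L^{-2}I$ and $|\mu_1|^2\le c$. Each environment is good with probability at least $1/2-\tau^2\ge1/4$. By Chebyshev's inequality, at least one eighth of $\mathcal E_1$ is good, except with probability $C/E$.

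Condition on perturbations for which this holds. In a good environment,

$$\mathbb E^edd^{\mathsf T}\succeq L^{-2}I,\qquad\mathbb E^e(u^{\mathsf T}d)^4\le C,\qquad\mathbb E^e|d|^2\le Cn.$$

By Markov and Cauchy–Schwarz, $\mathbb E^e[dd^{\mathsf T}\mathbf 1\{|d|^2\le C'n\}]\succeq I/(2L^2)$ for a large enough $C'$ of the same kind as $C$. Apply matrix Chernoff to these truncated matrices. All omitted terms of $\hat\Sigma$ are positive semidefinite, so (iii) fails with probability at most $n\exp(-EK/(Cn))$. ∎

**Lemma 3.** For every $\zeta>0$, the parameters of Step 1 and $C_*$ can be chosen so that, with probability at least $1-\delta/2$,

$$\|m-m_W\|_\gamma\le\zeta,\qquad\dim W\le d_*.$$

Here $d_*$ depends only on $c,p,L,\tau,\zeta$. In case (P), all these quantities are polynomially bounded.

*Proof.* Take $k=p$ in case (P), and $k=\lceil(2L/\zeta)^2\rceil$ in case (Lip). Then $\|m-m_{\le k}\|_\gamma\le\zeta/2$.

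Let $\Omega$ be the orthonormal Hermite basis of the polynomials on $\mathbb R^c$ of degree less than $k$. Differentiation lowers Hermite degree by one, so

$$\nabla m_{\le k}(x)=\sum_{\omega\in\Omega}w_\omega\,\omega(V^{\mathsf T}x).$$

The map $f\mapsto f-f_W$ is an orthogonal projection. Hence (6) gives

$$\|m-m_W\|_\gamma\le\zeta/2+\sqrt{|\Omega|}\,\max_{\omega\in\Omega}\operatorname{dist}(w_\omega,W).\tag{13}$$

Take $r$ and $\Lambda$ from Proposition 1, and work on the event of Lemma 2 for the list $(w_\omega)_{\omega\in\Omega}$. Every unit vector $u\perp B$ satisfies $u^{\mathsf T}M_ju\le3\theta$ for all $j$. Proposition 1 therefore gives $\operatorname{dist}(\Sigma w_\omega,B)\le\eta+\Lambda\sqrt{3\theta}$. By (ii) and (iii),

$$\operatorname{dist}(w_\omega,W)\le\|\hat\Sigma^{-1}\|\operatorname{dist}(\hat\Sigma w_\omega,B)\le32L^2\big(\theta+\eta+\Lambda\sqrt{3\theta}\big).$$

Choose $\eta$, and then $\theta$, so that (13) is at most $\zeta$.

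By Weyl's inequality and (5), each $\hat M_j$ has at most $C/\theta$ eigenvalues above $2\theta$. Thus $\dim W\le C(J+1)/\theta$. ∎

### 5.6 Proof of Proposition 3

We first pass from Gaussian error to worst-case error.

**Lemma 4.** Let $L'\ge1$, and let $\Delta$ depend on at most $2c$ linear forms.

(a) If $\Delta$ is a polynomial of degree at most $p$, then $\mathbb E_Q\Delta^2\le C(L')^{2p}\|\Delta\|_\gamma^2$ for all $Q\in\mathcal Q(L')$.

(b) Suppose $\Delta$ is $2L$-Lipschitz and $|\Delta|\le2L$. For every $\epsilon>0$ there is $\zeta=\zeta(c,L,L',\tau,\epsilon)>0$ such that $\|\Delta\|_\gamma\le\zeta$ implies $\mathbb E_Q\Delta^2\le\epsilon$ for all $Q\in\mathcal Q(L')$.

*Proof.* Let $z$ be orthonormal coordinates on the relevant subspace. Part (a) follows from (3).

For (b), we have $Q(|z|>b)\le2c(L')^2/b^2$. Choose $b$ so that this event contributes at most $\epsilon/2$. Suppose $|\Delta(z)|>a:=\sqrt{\epsilon/2}$ at some point with $|z|\le b$. Then $|\Delta|>a/2$ on a ball of radius $a/(4L)$ around that point. The Gaussian measure of such a ball has a positive lower bound depending only on the stated parameters. This contradicts $\|\Delta\|_\gamma\le\zeta$ for small enough $\zeta$. ∎

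By (4), the input distribution averaged over $\mathcal E_2$ and its perturbations is some $\bar Q\in\mathcal Q(C)$. Jensen's inequality gives

$$\Pi(f)\le\mathbb E_{\bar Q}(f-m)^2.\tag{14}$$

The data of Step 2 are independent of $W$, so we condition on $W$. For fixed $f$, $\hat\Pi(f)$ is an average of $E/2$ independent terms and has mean $\Pi(f)$.

**Case (Lip).** By Lemma 4(b) and Proposition 2, there is $\nu>0$ such that every $f\in\mathcal F$ with $\Pi(f)\le3\nu$ satisfies the desired error bound. By (14) and Lemma 4(b), there is $\zeta>0$ such that every $f\in\mathcal F$ with $\|f-m\|_\gamma\le2\zeta$ has $\Pi(f)\le\nu$. Apply Lemma 3 with this $\zeta$.

Let $\mathcal H\subset\mathcal F$ be a $\zeta$-net, in $\|\cdot\|_\gamma$, of the functions in $\mathcal F$ that depend only on $P_Wx$. Its size can be bounded independently of $n$. For an explicit net, take a finite grid of linear contractions $W\to\mathbb R^c$. Compose them with the functions $z\mapsto\min_i(a_i+L|z-z_i|)$, clipped to $[-L,L]$, where the $a_i$ and $z_i$ range over finite grids.

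Since $m_W\in\mathcal F$, some $f\in\mathcal H$ has $\Pi(f)\le\nu$. Each summand of $\hat\Pi(f)$ has second moment at most $C$. If $E\ge C|\mathcal H|/(\nu^2\delta)$, Chebyshev's inequality and a union bound give

$$\max_{f\in\mathcal H}|\hat\Pi(f)-\Pi(f)|\le\nu$$

with probability at least $1-\delta/2$. On this event, $\Pi(\hat f)\le3\nu$, as required.

**Case (P).** Apply Lemma 3 with accuracy $\zeta$. By (14) and Lemma 4(a), $\Pi(m_W)\le C\zeta^2$.

Let $H_1,\dots,H_D$ be the orthonormal Hermite products of degree at most $p$ on $W$, so that $D\le(d_*+1)^p$. Each involves at most $p$ coordinates, and (4) gives $\mathbb EH_i(X)^4\le C$.

For $f=\sum_i a_iH_i$, the quantities $\Pi(f)$ and $\hat\Pi(f)$ are quadratic forms in $(1,-a)$. Their symmetric matrices $A$ and $\hat A$ satisfy

$$\mathbb E\|\hat A-A\|_F^2\le C(D+1)^2/E.$$

Thus, for polynomially bounded $C_*$, we have $\|\hat A-A\|\le\zeta^2$ with probability at least $1-\delta/2$.

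Apply Proposition 2 to $m-\sum_i a_iH_i$. It shows that the lower right $D\times D$ block of $A$ is at least $I/C$. For $\zeta^2\le1/(2C)$, the objective $\hat\Pi$ is therefore strictly convex, and $\tilde f$ is the solution of a linear system.

Proposition 2 also gives $\|f\|_\gamma^2\le2L^2+C\,\Pi(f)$. Consequently,

$$|\hat\Pi(f)-\Pi(f)|\le\zeta^2\big(1+\|f\|_\gamma^2\big)\le C\zeta^2\big(1+\Pi(f)\big).$$

If $C\zeta^2\le1/2$, comparing $\tilde f$ with $m_W$ yields $\Pi(\tilde f)\le3\Pi(m_W)+4C\zeta^2$. Hence $\|\tilde f-m\|_\gamma\le C\zeta$.

Let $\hat P$ project onto the top $c$ eigenvectors used in Step 2. Among all projections of rank $c$, it minimizes $\|(I-\hat P)\nabla\tilde f\|_\gamma$. Also, $(I-VV^{\mathsf T})\nabla m=0$. By (6),

$$\|\tilde f-\hat f\|_\gamma\le\tau\|(I-VV^{\mathsf T})\nabla\tilde f\|_\gamma\le\tau\|\nabla(\tilde f-m)\|_\gamma\le\sqrt p\,\|\tilde f-m\|_\gamma.$$

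So $\hat f-m$ is a polynomial in at most $2c$ linear forms, with Gaussian norm at most $C\zeta$. Lemma 4(a) gives the desired error bound once $\zeta=\sqrt\epsilon/C$. All choices are polynomially bounded.

**Running time.** Step 1 takes $O(JEKn^2+Jn^3)$ operations, and $n\le EK$. Step 2 projects $E$ samples onto $W$, and then does an amount of work per sample that is independent of $n$. In case (P), this work is polynomially bounded. Enlarging $C_*$ completes the proof. ∎

### 5.7 Proof of Proposition 4

Call a product distribution *balanced* if $\mathbb E\sin X_i=0$ for every $i$. The distribution $Q_0$ is balanced. Every accessible input distribution is a mixture of balanced products:

- Under access 1, condition on the gain. The coordinates are then independent and symmetric.
- Under access 2, the uniform component of $G_i$ averages the sine over a full period.
- Under access 3, the coordinates are independent and symmetric.

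Under any such mixture, the functions $m_S$ are pairwise orthogonal and have norm at most one. Under $Q_0$, their squared norm is $2^{-c-2}$. Their pairwise $L^2(Q_0)$ distances therefore exceed $2\sqrt{2^{-c-4}}$, so a given output succeeds for at most one $S$.

**(a)** We use the orthogonality argument of [25]. Let $\mathbb E_0$ denote expectation when $Y$ is replaced by an independent uniform sign. For a query $\phi$, put $\phi_1(x)=(\phi(x,1)-\phi(x,-1))/2$. Then

$$\mathbb E_S\phi-\mathbb E_0\phi=\mathbb E[m_S(X)\phi_1(X)].$$

By Bessel's inequality, this exceeds $\alpha$ in absolute value for at most $1/\alpha^2$ sets $S$.

Let the oracle answer $\mathbb E_0\phi$ whenever that answer is valid, and fix the learner's randomness. For all but $q/\alpha^2$ sets $S$, the learner receives the same answers and returns the same output. That output succeeds for at most one set. This proves (a).

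**(b)** A noisy parity sample is a pair $(b,y)$. Here $b$ is uniform on $\{-1,1\}^n$, and $y$ equals $\prod_{i\in S}b_i$, flipped independently with probability $1/4$.

Given a balanced product $\bigotimes_iP_i$, draw the $x_i$ independently from

$$(1+b_i\sin x_i)\,P_i(dx_i).$$

This is a probability measure, and rejection sampling from $P_i$ takes two trials on average. The vector $x$ has law $\bigotimes_iP_i$. Given $x$, the $b_i$ are independent with means $\sin x_i$. Hence

$$\mathbb E[y\mid x]=\tfrac12\prod_{i\in S}\sin x_i=m_S(x).$$

We can therefore simulate samples from every accessible distribution, and from $Q_0$, without knowing $S$.

Run the learner on simulated samples, stopping it and each evaluation of its output after time $T$. Clip the output to $[-1,1]$, which cannot increase its error. If it succeeds, then under $Q_0$,

$$\mathbb E[y\hat f(x)]\ge\|m_S\|^2-\|m_S\|\,\|\hat f-m_S\|\ge2^{-c-3}.$$

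If the original labels are independent uniform signs, this correlation is zero for every output. Estimating it from $O(4^c)$ fresh samples distinguishes the two cases with probability at least $2/3$. ∎
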